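# The Real-Episode Complexity of Imitation Learning with Predictive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learned model can improve the convergence of online imitation learning from $1/N$ to $1/N^2$, where $N$ counts policy updates with exact gradients. When $N$ counts real episodes, sampling noise returns the known bounds to $1/N$. We show that this loss is avoidable, and we determine how much a model class can help. For every class of deterministic dynamics, with Littlestone dimension $L$ and misspecification $\alpha$, the minimax excess loss on strongly convex tasks is $\min\{1/N,\ \alpha/N+L/N^2\}$ up to universal constants. Thus a class accelerates imitation uniformly over tasks if and only if it is learnable online. The bound needs no continuity or exploration assumption and has no horizon factor. For stochastic dynamics, only the noise of the transitions remains at order $1/N$. We also obtain tight rates for smooth dynamics and for finite policy classes.

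## 1 INTRODUCTION

In many applications of imitation learning (IL), the expert is a planner that can be queried at will, and the expensive resource is time on the physical system. Online IL [2] trains a policy on the states that the policy itself visits. After $N$ episodes, its loss exceeds the approximation error of the policy class by about $1/N$ for strongly convex losses and $1/\sqrt N$ for convex ones.

Cheng, Yan, Theodorou and Boots [1] proposed to speed this up with a learned model that predicts future gradients. Their algorithm MoBIL-Prox has a bound of order
$$\frac1{N^2}+\frac{\sigma_g^2+\sigma_{\hat g}^2+\epsilon_{\hat{\mathcal F}}}{N},\tag{1}$$
where $\sigma_g^2$ is the variance of the gradient measured on the real system and the other two quantities measure errors of the model. Averaging more episodes per update reduces $\sigma_g^2$ but costs proportionally more data. In terms of real episodes, the bound is therefore still $1/N$. This is so even for deterministic dynamics, because initial states and actions are random. Later work reduced the number of interaction rounds without improving this exponent [3, 4].

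We ask whether a learned model improves the rate per real episode, and which model classes do so. Our main result (Theorem 4.1) answers both questions for every deterministic class. It also gives a converse to the approach of [1]: online learnability of the model class is necessary, although the environment is fixed. Theorem 4.2 covers arbitrary stochastic dynamics. Table 1 summarizes the rates.

**Table 1: Excess loss after $N$ real episodes.** The last three entries of the right column have matching lower bounds. A logarithm at $s=k/2$ is omitted.

| | Convex | Strongly convex |
|---|---|---|
| Without model, or bound (1) with $\sigma_g>0$ | $N^{-1/2}$ | $N^{-1}$ |
| Deterministic class | $\sqrt{\alpha/N}+\sqrt L/N$ | $\alpha/N+L/N^2$ |
| $M$ stochastic models, transition noise $\sigma$, error $h$ | $(\sigma+h)/\sqrt N+\sqrt{\ln M}/N$ | $(\sigma^2+h^2)/N+\ln M/N^2$ |
| $s$-smooth dynamics on $[0,1]^k$ | $N^{-1/2-\min\{1/2,s/k\}}$ | $N^{-1-\min\{1,2s/k\}}$ |

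The algorithm trains in simulation and uses each real episode only to measure the simulator's error. Randomness whose law is known cancels from this measurement. The measurement is unbiased, so a wrong model class costs at most a constant factor over the model-free rate.

## 2 PRELIMINARIES

### 2.1 Problem Setup: Tasks and Dynamics

A *task* consists of everything the learner knows: a horizon $H$, the law of the initial state $s_0$, an expert $\pi^*$, a policy class $\Pi$, a loss $D$, and two maps $x(\cdot)$ and $T(\cdot)$. For $t=0,\dots,H-1$, an episode of policy $\pi$ evolves as
$$a_t\sim\pi_{s_t},\qquad x_t=x(s_t,a_t),\qquad y_t\sim m^*(\cdot\mid x_t),\qquad s_{t+1}=T(s_t,a_t,y_t).$$
The only unknown is the kernel $m^*$ from $\mathcal X$ to $\mathcal Y$, called the *dynamics*. A step may skip the call to $m^*$, in which case $y_t$ is blank.

An ordinary MDP has $x_t=(s_t,a_t)$ and $y_t=s_{t+1}$. Keeping $x(\cdot)$ and $T(\cdot)$ in the task lets one model class serve many tasks. An unknown initial distribution can be represented by a first call to $m^*$.

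We generate $a_t$ from an independent seed $\xi_t$, and we include $s_0$ in $\xi_0$. The seeds $\xi=(\xi_t)$ have a known law. After an episode the learner sees the *record*
$$\tau=(\xi_0,y_0,\dots,\xi_{H-1},y_{H-1}).$$
A *model class* $\mathcal M$ is a set of kernels, which need not contain $m^*$. A learner runs $N$ real episodes with arbitrary, adaptively chosen policies and returns a random $\bar\pi\in\Pi$. Simulation and expert queries are free, as with the simulator oracle of [1]. All selections below are assumed measurable.

### 2.2 The Excess Loss of Imitation

For a state sequence, let $\tilde f(\pi)=\frac1H\sum_tD(\pi^*_{s_t}\|\pi_{s_t})$. Let $F(\pi',\pi)$ be its expectation when $\pi'$ generates the states. Define
$$\epsilon_\Pi=\sup_\nu\min_{u\in\Pi}\mathbb E_{\pi\sim\nu}F(\pi,u),\qquad \mathrm{Exc}=\mathbb E F(\bar\pi,\bar\pi)-\epsilon_\Pi,$$
where $\nu$ ranges over distributions on $\Pi$. The standard condition $J(\pi)-J(\pi^*)\le C_{\pi^*}F(\pi,\pi)$ on the expected cost $J$ [1, Eq. (3)] gives
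$$\mathbb EJ(\bar\pi)\le J(\pi^*)+C_{\pi^*}(\epsilon_\Pi+\mathrm{Exc}).$$

We identify $\Pi$ with a compact convex set of parameters. Let $B$ be the Bregman divergence of a function that is $1$-strongly convex for a norm $\|\cdot\|$, and let $\pi_0$ satisfy $B(u\|\pi_0)\le\Omega^2$ for all $u\in\Pi$. A task is *Euclidean* if $B(u\|\pi)=\frac12\|u-\pi\|_2^2$. We assume the following throughout.

**Assumption 2.1.** There are $G>0$ and $\mu\ge0$ such that, for every state sequence and all $\pi,u\in\Pi$,
$$\|\nabla\tilde f(\pi)\|_*\le G,\qquad \tilde f(u)\ge\tilde f(\pi)+\langle\nabla\tilde f(\pi),u-\pi\rangle+\mu B(u\|\pi).$$

We write $g(\pi,\tau)$ for $\nabla\tilde f(\pi)$ on the states determined by $(\pi,\tau)$. Its mean over a real episode of $\pi$ is $v(\pi)=\nabla_2F(\pi,\pi)$. The field $v$ may be discontinuous.

## 3 ACCELERATING IL WITH CORRECTED SIMULATION

### 3.1 Algorithm

A *predictor* is a pair $(\hat v,Z)$ with two properties. First, $\hat v(\pi)$ is the mean of a vector of dual norm at most $G$ that can be sampled without real episodes. Second, for every policy and every real dynamics,
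$$\hat v(\pi)+\mathbb E\,Z(\pi,\tau)=v(\pi).\tag{2}$$
Convex combinations of predictors are predictors.

**Algorithm 1: CoSIL (Corrected-Simulation IL)**

*Input:* $N$, $K$, weights $w_n$ and coefficients $\lambda_n$. Set $c_1=\pi_0$ and $\eta=\Omega/(G\sqrt K)$. For $n=1,\dots,N$:

1. Choose a predictor $(\hat v_n,Z_n)$ from past records.
2. Set $p_1=\pi_0$. For $k=1,\dots,K$, sample $\hat g_k$ with mean $\hat v_n(p_k)$ and set
$$p_{k+1}=\arg\min_{p\in\Pi}\ \eta\langle\hat g_k,p\rangle+\eta\lambda_nB(p\|c_n)+B(p\|p_k).$$
3. Draw $\pi_n$ uniformly from $p_1,\dots,p_K$. Run one real episode, obtaining $\tau_n$, and set $z_n=Z_n(\pi_n,\tau_n)$.
4. Set $c_{n+1}=\arg\min_{p\in\Pi}\ \langle z_n,p\rangle+(\lambda_n+\mu)B(p\|\pi_n)$.

*Output:* $\bar\pi=\pi_n$ with probability proportional to $w_n$.

Step 2 plays the role of the variational inequality in MoBIL-VI. It solves the inequality only in expectation, which requires no continuity [4, 5]. The alternation of prediction and correction follows [6].

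### 3.2 Performance and Prediction Error

The excess loss depends only on the size of the corrections. All proofs are in the appendices.

**Lemma 3.1.** Suppose $\sum_n\mathbb E\|z_n\|_*^2\le E_N$. Let $e_K=\lambda_N\Omega^2/K+3G\Omega/(2\sqrt K)$.

1. If $\mu>0$, $w_n=n$ and $\lambda_n=\mu(n-1)/2$, then $\mathrm{Exc}\le 2E_N/(\mu N^2)+e_K$.
2. If $\mu=0$, $w_n=1$ and $\lambda_n=\sqrt{E_N/2}/\Omega>0$, then $\mathrm{Exc}\le\Omega\sqrt{2E_N}/N+e_K$.

Reducing $e_K$ costs only simulation. For example, $K=N^4$ makes it $O(N^{-2})$.

### 3.3 Predictive Models

**Replay.** Let $\hat\tau(\pi,\xi)$ be any rule that guesses the record from the policy and the seeds. Define
$$\hat v(\pi)=\mathbb E_\xi\, g(\pi,\hat\tau(\pi,\xi)),\qquad Z(\pi,\tau)=g(\pi,\tau)-g(\pi,\hat\tau(\pi,\xi)),\tag{3}$$
where $\xi$ in the second formula denotes the seeds of $\tau$. Then (2) holds and $\|Z\|_*\le2G$. Moreover, $Z=0$ whenever the guess is right. A deterministic model $m$ gives one such rule, denoted $\tau^m(\pi,\xi)$.

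**Stopped control variates.** Now let $m$ be any kernel and fix $\pi$. For a prefix of a record, let $W(\cdot)$ be the mean of $g(\pi,\tau)$ when the prefix is completed using $m$. This is defined even for prefixes that $m$ cannot generate. Let $\tau_{<t}$ consist of the first $t$ pairs, and put
$$A_t=\sum_{i<t}\big[W(\tau_{<i},\xi_i)-W(\tau_{<i})\big],\qquad U_t=\sum_{i<t}\big[W(\tau_{<i+1})-W(\tau_{<i},\xi_i)\big].$$
These are the fluctuations due to seeds and to transitions, and $W(\tau_{<t})=W(\emptyset)+A_t+U_t$. Define the *transition variance*
$$\sigma_m^2=\sup_{\pi\in\Pi}\mathbb E_m\|U_H\|_*^2 .$$
It vanishes for deterministic $m$. In the Euclidean norm, orthogonality of martingale increments bounds it by the largest variance of $g$ under $m$.

Subtracting $A_H$ from $g$ is the doubly robust construction [7, 8]. Under a wrong model, however, $A_H$ can grow with the horizon. We therefore stop subtracting once the transitions have been too surprising. Let $\zeta$ be the first $t$ with $\|U_t\|_*>G$, or $H$ if there is none, and set
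$$\hat v_m(\pi)=W(\emptyset),\qquad Z_m(\pi,\tau)=g(\pi,\tau)-W(\emptyset)-A_\zeta .$$
Finally, let $h_m^2=\sup_\pi\int\big(\sqrt{dP^\pi_{m^*}}-\sqrt{dP^\pi_m}\big)^2$, where $P^\pi_m$ is the law of the record.

**Lemma 3.2.** The pair $(\hat v_m,Z_m)$ is a predictor, and $\|Z_m\|_*\le5G$. In a real episode of any $\pi\in\Pi$,
$$\mathbb E\|Z_m\|_*^2\le18\sigma_m^2+50G^2h_m^2 .$$

## 4 THEORETICAL ANALYSIS

### 4.1 Performance with Deterministic Models

Let $\mathcal M$ be a class of maps $\mathcal X\to\mathcal Y$. Consider a complete binary tree whose internal nodes carry inputs and whose sibling edges carry distinct outputs. The class *shatters* the tree if every root-to-leaf path agrees with some $m\in\mathcal M$. The *Littlestone dimension* $L(\mathcal M)$ is the supremum of the depths of shattered trees [9, 10].

The real dynamics, which may be stochastic, is *$\alpha$-close* to $\mathcal M$ if some $m\in\mathcal M$ satisfies $\Pr[\tau\ne\tau^m(\pi,\xi)]\le\alpha$ for all $\pi\in\Pi$. For fixed $G$ and $\mu>0$, define
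$$\mathrm{Exc}^*_N(\mathcal M,\alpha)=\sup_{\text{Euclidean tasks}}\ \inf_{\text{learners}}\ \sup_{\alpha\text{-close }m^*}\mathrm{Exc}.$$

**Theorem 4.1.** Let $\mathcal M$ be any deterministic class with at least two members. Let $L=L(\mathcal M)\in[1,\infty]$, $\alpha\in[0,1]$ and $N\ge1$.

1. On every task, the predictors can be chosen, without knowing $\alpha$, so that Lemma 3.1 holds with $E_N=12G^2\min\{N,L+\alpha N\}$ for all $\alpha$-close dynamics.
2. With $r_N=\frac{G^2}{\mu}\min\left\{\frac1N,\ \frac\alpha N+\frac L{N^2}\right\}$,
$$2^{-12}\,r_N\le\mathrm{Exc}^*_N(\mathcal M,\alpha)\le24\,r_N .$$

*Proof sketch.* Two records with the same policy and seeds first differ at a call with the same input and different outputs. They therefore form a node of a Littlestone tree. It follows that entire episodes can be predicted with $O(L+\alpha N)$ mistakes, whatever the horizon. By (3), only these episodes contribute to $E_N$.

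For the lower bound, we turn a shattered tree into a task. The policy's first action commits to a guess at every node. The system follows the true path and stops at the first wrong or weak guess, where the expert demonstrates the right one. An episode that enters the tree reveals at most two new labels on average, and a policy suffers excess loss until it has all of them right. Entering with probability about $L/N$ gives the rate. ∎

For $\alpha=0$ there are thus exactly two rates: $N^{-2}$ if $L$ is finite, and $N^{-1}$ otherwise. No nontrivial class gains more than one order.

The upper bound also covers policy classes without a convex parameterization. Let $\Pi_0$ be a finite set of deterministic policies. Following [3], let $\Pi$ be the simplex over $\Pi_0$, with a member drawn afresh at each step, and let $D$ be the probability of disagreeing with the expert.

**Corollary 4.1.** In this setting, CoSIL tuned to $\alpha$ satisfies
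$$\mathrm{Exc}\le\frac{\sqrt{24(L+\alpha N)\ln|\Pi_0|}}{N}+e_K .$$
Conversely, suppose $d$ divides $L$ and $L\le N$. There are a task with $|\Pi_0|=2^d$ and a class of dimension $L$ such that every learner has $\mathrm{Exc}\ge\sqrt{dL}/(91N)$ for some $m^*$ in the class.

With realizable dynamics, accuracy $\varepsilon$ therefore takes $O(\sqrt{L\ln|\Pi_0|}/\varepsilon)$ episodes, compared with the usual $O(\ln|\Pi_0|/\varepsilon^2)$. The expert need not belong to $\Pi_0$.

### 4.2 Performance with Stochastic Models

**Theorem 4.2.** Let $\mathcal M$ be a finite class of kernels. On every task, the predictors can be chosen so that, for every real dynamics, Lemma 3.1 holds with
$$E_N=50G^2\ln|\mathcal M|+N\min_{m\in\mathcal M}\big(36\sigma_m^2+100G^2h_m^2\big).$$
In particular, for $\mu>0$,
$$\mathrm{Exc}\le\frac{100G^2\ln|\mathcal M|}{\mu N^2}+\min_{m\in\mathcal M}\frac{72\sigma_m^2+200G^2h_m^2}{\mu N}+e_K .$$

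None of the three terms can be improved by more than a constant factor.

**Proposition 4.1.** Let $q\in[1/N,1]$ and $d\in\{1,\dots,N\}$. For each row below, there are a Euclidean task, a class and a family of real dynamics with the stated parameters on which every learner has the stated worst-case excess.

| Size of $\mathcal M$ | $\sigma_m^2$ | $h_m^2$ | Excess at least |
|---|---|---|---|
| $2^d$ | $0$ | $0$ | $G^2d/(2048\mu N^2)$ |
| $2$ | $\le qG^2/4$ | $0$ | $qG^2/(96\mu N)$ |
| $1$ | $0$ | $\le2q$ | $qG^2/(96\mu N)$ |

### 4.3 Performance with Smooth Models

Classes of infinite Littlestone dimension can still help on tasks that are stable under model perturbations. Call a task *$\Lambda$-stable* if, for all $\pi$, $\xi$ and $m,m'\in\mathcal M$,
$$\|g(\pi,\tau^m(\pi,\xi))-g(\pi,\tau^{m'}(\pi,\xi))\|_*\le\Lambda\|m-m'\|_\infty .$$
The constant $\Lambda$ can depend on the horizon.

**Theorem 4.3.** Let $\mathcal M$ be the unit ball of the Hölder space $C^s([0,1]^k;\mathbb R^p)$, let $m^*\in\mathcal M$, and let $\mu>0$. On every $\Lambda$-stable task, CoSIL attains
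$$\mathrm{Exc}\le C\,\frac{\Lambda^2}{\mu}\,N^{-1-\min\{1,\,2s/k\}}+e_K,$$
with an additional factor $\ln(2N)$ when $s=k/2$. For every $N$, there is a $(G/2)$-stable Euclidean task on which every learner has worst-case excess at least $c\,G^2\mu^{-1}N^{-1-\min\{1,2s/k\}}$. The constants $c,C>0$ depend only on $s,k,p$.

### 4.4 Comparison

Theorem 4.2 has the form of (1), with the full gradient variance replaced by the transition variance. It needs neither Lipschitz predictions nor a strongly convex model loss. Its models are selected by the size of the corrections they produce, which is one form of the end-to-end model learning suggested in [1]. The additional information we use is the seeds of each episode and their law.

Li and Zhang [3] obtain $O(1/\varepsilon)$ rounds with $O(1/\varepsilon^2)$ samples. For the closely related problem of performative stability, Farina and Perdomo [4] obtain a number of deployments logarithmic in $1/\varepsilon$. Their sample sizes still scale as $1/\varepsilon^2$, or $1/\varepsilon$ under strong convexity. Neither work assumes a model class. With a realizable class of finite Littlestone dimension, our episode counts scale as $1/\varepsilon$ and $1/\sqrt\varepsilon$.

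Planning directly in a learned model leaves a misspecification term that does not vanish [11]. Fast rates for deterministic or low-variance reinforcement learning [12, 13] concern the stronger goal of optimality and pay for exploration through an eluder dimension.

Several ingredients are known. Fixing a simulator's seeds appears in [14]. Model-based control variates are developed in [7, 8, 15], and it is known that an exact model removes the variance due to actions. Learning gradient predictions online goes back to [16]. The mistake-bound argument adapts [9, 10, 17]. The exponent in Theorem 4.3 parallels Bakhvalov's rate for randomized integration [18], and its lower bound uses his argument. Our contributions are the resulting episode complexities for IL, the horizon-free stopped estimator, and the converse for every deterministic class.

## 5 EXAMPLES

**Rigid bodies.** Suppose $\mathcal M=\{m_\theta:\theta\in\Theta\subseteq\mathbb R^k\}$, and each set $\{\theta:m_\theta(x)=y\}$ is the intersection of $\Theta$ with an affine subspace. Every split in a shattered tree lowers the dimension of the consistent affine subspace, so $L\le k$.

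This covers contact-free rigid-body systems with exactly observed accelerations, since their equations of motion are linear in ten inertial parameters per link [19]. Idealized versions of both tasks in [1] have dynamics of this kind. Under Assumption 2.1 the excess is $O(G^2k/(\mu N^2))$, even for chaotic motion and random policies. In the realizable case it suffices to replay any consistent parameter, because each mistake adds an independent linear equation.

**One unknown threshold.** The class $m_\theta(x)=\mathbf 1[x\ge\theta]$, $\theta\in[0,1]$, describes a switch at an unknown position. It has VC dimension one and infinite Littlestone dimension. By Theorem 4.1, knowing that the dynamics belongs to this class improves the worst-case rate by at most a constant factor.

## 6 CONCLUSION

Predictive models can accelerate imitation by a full order in the number of real episodes. For deterministic classes, the Littlestone dimension determines the worst-case gain up to constants. Several questions remain. The hard task for a given class has horizon proportional to $\min\{L,N\}$, so a bounded horizon may allow better rates. For stochastic models, our bounds are tight in the worst case rather than class by class. Finally, choosing the predictors can be computationally expensive for general classes.

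## A Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.1

Fix $u\in\Pi$. If $p^+$ minimizes $\langle a,p\rangle+\sum_i\beta_iB(p\|q_i)$ over $\Pi$, its optimality condition gives
$$\langle a,p^+-u\rangle\le\sum_i\beta_i\big[B(u\|q_i)-B(u\|p^+)-B(p^+\|q_i)\big].\tag{4}$$
Apply (4) to Step 2. Drop the term $-\eta\lambda_nB(p_{k+1}\|c_n)$, and use $\eta\langle\hat g_k,p_k-p_{k+1}\rangle-B(p_{k+1}\|p_k)\le\eta^2G^2/2$. This yields
$$\eta\langle\hat g_k,p_k-u\rangle\le(1+\eta\lambda_n)\big[B(u\|p_k)-B(u\|p_{k+1})\big]+\eta\lambda_n\big[B(u\|c_n)-B(u\|p_k)\big]+\frac{\eta^2G^2}2 .$$
Sum over $k$, divide by $\eta K$ and take expectations:
$$\mathbb E\langle\hat v_n(\pi_n),\pi_n-u\rangle\le\lambda_n\mathbb E\big[B(u\|c_n)-B(u\|\pi_n)\big]+e_K.\tag{5}$$
In the same way, (4) applied to Step 4 gives
$$\langle z_n,\pi_n-u\rangle\le(\lambda_n+\mu)\big[B(u\|\pi_n)-B(u\|c_{n+1})\big]+\frac{\|z_n\|_*^2}{2(\lambda_n+\mu)}.\tag{6}$$

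Assumption 2.1 implies $F(\pi,\pi)-F(\pi,u)\le\langle v(\pi),\pi-u\rangle-\mu B(u\|\pi)$. Combine this with (2), (5) and (6). The terms in $B(u\|\pi_n)$ cancel, leaving
$$\mathbb E\big[F(\pi_n,\pi_n)-F(\pi_n,u)\big]\le\lambda_n\mathbb EB(u\|c_n)-(\lambda_n+\mu)\mathbb EB(u\|c_{n+1})+\frac{\mathbb E\|z_n\|_*^2}{2(\lambda_n+\mu)}+e_K .$$

In case 1, we have $\lambda_1=0$ and $w_n(\lambda_n+\mu)=w_{n+1}\lambda_{n+1}$, so the weighted sum telescopes. Also $w_n/(2(\lambda_n+\mu))\le1/\mu$ and $\sum_nw_n\ge N^2/2$. The weighted average is therefore at most $2E_N/(\mu N^2)+e_K$.

In case 2, the average is at most $(\lambda_1\Omega^2+E_N/(2\lambda_1))/N+e_K=\Omega\sqrt{2E_N}/N+e_K$.

These bounds on $\mathbb E[F(\bar\pi,\bar\pi)-F(\bar\pi,u)]$ hold for every fixed $u$. Applying the definition of $\epsilon_\Pi$ to the law of $\bar\pi$ gives a fixed $u$ with $\mathbb EF(\bar\pi,u)\le\epsilon_\Pi$. ∎

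### A.2 Proof of Lemma 3.2

Under any dynamics, $\xi_i$ is independent of $\tau_{<i}$ and has its known law. Thus $A_t$ is a martingale for the filtration generated by $\tau_{<t}$. Since $\zeta$ is a bounded stopping time, $\mathbb EA_\zeta=0$, which proves (2).

We have $Z_m=U_\zeta+g-W(\tau_{<\zeta})$. Every value of $W$ has norm at most $G$, so increments of $U$ have norm at most $2G$. Hence $\|U_\zeta\|_*\le3G$ and $\|Z_m\|_*\le5G$.

If $\zeta=H$, then $Z_m=U_\zeta$. Otherwise $\|g-W(\tau_{<\zeta})\|_*\le2G<2\|U_\zeta\|_*$. In both cases $\|Z_m\|_*\le3\|U_\zeta\|_*$. Under $m$, the process $U_t$ is a martingale, so $\|U_t\|_*^2$ is a submartingale. Therefore $\mathbb E_m\|Z_m\|_*^2\le9\sigma_m^2$.

Finally, densities $p,q$ of the real and model laws satisfy $p\le2q+2(\sqrt p-\sqrt q)^2$. Integrate this inequality against $\|Z_m\|_*^2\le25G^2$. ∎

### A.3 Upper Bounds of Section 4.1

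Every mixture of replay predictors has $\|z_n\|_*^2\le4G^2$. This settles the case $L=\infty$, so assume $L<\infty$.

For nonempty $\mathcal V\subseteq\mathcal M$, let $\mathcal V[\pi,\tau]=\{m\in\mathcal V:\tau^m(\pi,\xi)=\tau\}$. Suppose $\tau\ne\tau'$ have the same seeds and both cells are nonempty. At the first step where the records differ, they have the same input and distinct outputs. Joining shattered trees for the two cells below this input gives
$$L(\mathcal V)\ge1+\min\{L(\mathcal V[\pi,\tau]),\ L(\mathcal V[\pi,\tau'])\}.\tag{7}$$
Let $\hat\tau_{\mathcal V}(\pi,\xi)$ be a record whose cell is nonempty and has the largest dimension. By (7), every other nonempty cell has dimension at most $L(\mathcal V)-1$.

Maintain a multiset of pairs $(\mathcal V,j)$, each with weight $4^{L(\mathcal V)-j}$, starting from $(\mathcal M,0)$. In round $n$, use the weighted average of the replay predictors of the rules $\hat\tau_{\mathcal V}$. Afterwards, replace each pair that guessed wrongly by $(\mathcal V,j+1)$ and, if the cell is nonempty, also by $(\mathcal V[\pi_n,\tau_n],j)$. Together the replacements have at most half the original weight.

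Let $\rho_n$ be the weighted fraction of wrong guesses. The total weight is multiplied by at most $1-\rho_n/2$, and convexity gives $\|z_n\|_*^2\le4G^2\rho_n$.

Let $m$ witness $\alpha$-closeness, and let $k$ count the episodes that disagree with $m$, so $\mathbb Ek\le\alpha N$. By induction, some pair always has $m\in\mathcal V$ and $j$ at most the number of disagreements so far. Hence
$$4^{-k}\le4^L\exp\Big(-\tfrac12\sum_n\rho_n\Big).$$
It follows that $\sum_n\rho_n\le2\ln4\,(L+k)\le3(L+k)$, which proves part 1 of Theorem 4.1.

Lemma 3.1 with $K\to\infty$ gives the upper bound in part 2. For Corollary 4.1, use the $\ell_1$ norm and the KL divergence, with $G=1$, $\mu=0$ and $\Omega^2=\ln|\Pi_0|$. ∎

### A.4 Proof of Theorem 4.2

Let $l_n(m)=\|Z_m(\pi_n,\tau_n)\|_*^2/(25G^2)\in[0,1]$. In round $n$, average the predictors $(\hat v_m,Z_m)$ with weights proportional to $\prod_{i<n}(1-l_i(m)/2)$. Let $\bar l_n$ be the corresponding average of $l_n$. Convexity gives $\|z_n\|_*^2\le25G^2\bar l_n$.

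The total weight starts at $|\mathcal M|$ and is multiplied by $1-\bar l_n/2$ in round $n$. Since $1-l/2\ge e^{-l}$ on $[0,1]$, every $m$ satisfies
$$\sum_n\bar l_n\le2\ln|\mathcal M|+2\sum_nl_n(m).$$
Take expectations and apply Lemma 3.2 conditionally on $\pi_n$. ∎

### A.5 Upper Bound of Theorem 4.3

Let $P_j(\mathcal V)$ be the largest size of a subset of $\mathcal V$ with pairwise sup-distances greater than $2^{-j}$. The entropy bound for Hölder balls [20] states that $\log_2P_j(\mathcal M)\le C2^{jk/s}$. Put
$$J=\lceil(s/k)\log_2N\rceil,\qquad \Phi(\mathcal V)=\sum_{j=0}^J4^{-j}\log_2P_j(\mathcal V).$$
Maintain the set $\mathcal V$ of models consistent with all past records. Use the replay rule that guesses a record whose nonempty cell maximizes $\Phi$. The maximum exists because $\Phi$ takes finitely many values.

Stability gives $\|z_n\|_*\le2\Lambda$. Suppose $\|z_n\|_*>\Lambda2^{-J}$, and let $j\ge0$ be least with $\|z_n\|_*>\Lambda2^{-j}$. By stability, every model in the guessed cell is more than $2^{-j}$ from every model in the true cell. The $P_j$ values of the two cells thus sum to at most $P_j(\mathcal V)$.

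One of the two cells therefore has potential at most $\Phi(\mathcal V)-4^{-j}$. The guessed cell has the larger potential, so this bound holds for the true cell. Since $\|z_n\|_*^2\le4\Lambda^24^{-j}$, summing over rounds gives
$$\sum_n\|z_n\|_*^2\le4\Lambda^2\Phi(\mathcal M)+N\Lambda^24^{-J}\le 4C\Lambda^2\sum_{j=0}^J2^{j(k/s-2)}+\Lambda^2N^{1-2s/k}.$$
This is of order $\Lambda^2N^{1-2s/k}$ if $s<k/2$, of order $\Lambda^2\ln(2N)$ if $s=k/2$, and of order $\Lambda^2$ otherwise. Apply Lemma 3.1. ∎

## B Proofs of the Lower Bounds

### B.1 The Tree Task

**Lemma B.1.** Suppose $\mathcal M$ shatters a tree of depth $d$, where $1\le d\le N$. There is a Euclidean task on which every learner has $\mathrm{Exc}\ge G^2d/(2048\mu N^2)$ for some $m^*\in\mathcal M$.

*Proof.* **Construction.** Let $I$ be the set of internal nodes. Node $i$ has input $x_i$ and outputs $y_i^+,y_i^-$. Set
$$q=\frac d{4N},\qquad\beta=\frac{qG}2,\qquad\gamma=\frac\beta{2\mu d},\qquad r=\gamma\sqrt d .$$
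Then $\mu r^2=\beta\gamma/2=q^2G^2/(16\mu d)$. For a path with signs $b\in\{\pm1\}^d$ and nodes $i_1,\dots,i_d$, choose a model $m_b$ realizing it and put $u_b=\gamma\sum_jb_je_{i_j}$.

Let $\Pi$ be the Euclidean ball of radius $r$ in $\mathbb R^I$, so that $u_b\in\Pi$. Actions lie in $\mathbb R^I\times\mathbb R$, and policy $\pi$ always plays $(\pi,0)$. The loss is $\frac\mu2\|a-a^*\|_2^2$, where $a^*$ is the expert's action. The horizon is $H=2d+2$.

The initial state is *active* with probability $q$. Inactive episodes make no calls. An active episode stores its first action $a$ and ignores later actions. During steps $1,\dots,d$ it walks down from the root. At node $i$ it calls the dynamics on $x_i$, and reads the sign $\chi=+1$ if the output is $y_i^+$ and $\chi=-1$ otherwise. If $\chi a_i\le\gamma/2$, it *stops* and makes no more calls. Otherwise it moves to child $\chi$. Reaching a leaf is called *passing*.

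The expert plays $0$ in inactive episodes and at the first $d+1$ states of active ones. At the last $d+1$ states of an active episode, it plays
$$a^*=\begin{cases}\big(\frac G\mu\chi e_i,\ 0\big)&\text{after a stop at node $i$ with sign $\chi$},\\[2pt] \big(\frac2qu_b,\ \kappa\big)&\text{after passing along path $b$},\end{cases}\qquad \kappa=\frac G\mu\sqrt{1-\frac{1+q}{4d}} .$$
The state stores the time and the progress of the walk. The expert is thus a function of the state, and the task does not depend on $m^*$.

The episode loss is
$$\tilde f(\pi)=\frac\mu2\|\pi\|^2-\frac\mu2\langle(\pi,0),a^*\rangle+\frac\mu4\|a^*\|^2,$$
with $a^*=0$ if the episode is inactive. It is $\mu$-strongly convex, and its gradient has norm at most $\mu r+G/2\le G$.

**Loss of a policy.** Let $m^*=m_b$, and put $F_0=\mu r^2/2-\beta\gamma+qG^2/(4\mu)$. If $\pi'$ stops at node $i_j$, then
$$F(\pi',\pi)=\frac\mu2\|\pi\|^2-\beta b_j\pi_{i_j}+\frac{qG^2}{4\mu}.$$
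Hence $F(\pi',u_b)=F_0$. Since $b_j\pi'_{i_j}\le\gamma/2$, we also have
$$F(\pi',\pi')-F_0\ge\frac{\beta\gamma}2-\frac{\mu r^2}2=\frac{\beta^2}{8\mu d}.$$
If $\pi'$ passes, the choice of $\kappa$ gives
$$F(\pi',\pi)=\frac\mu2\|\pi-u_b\|^2-\frac{\mu r^2}2+\frac{\mu r^2}q+\frac{q\mu\kappa^2}4=\frac\mu2\|\pi-u_b\|^2+F_0 .$$
Thus $F(\pi',u_b)=F_0$ for every $\pi'$, and so $\epsilon_\Pi\le F_0$. Consequently
$$\mathrm{Exc}\ge\frac{\beta^2}{8\mu d}\Pr[\bar\pi\text{ stops}].\tag{8}$$

**Information.** Draw $b$ uniformly. Every walk follows the true path, so the learner's history reveals a prefix of $b$. Conditionally on that history, the remaining signs are independent and uniform.

For a stored action $a$, at most one sign satisfies $\chi a_i>\gamma/2$. A walk therefore continues past each newly revealed sign with probability at most $1/2$. An active episode reveals at most two new signs in expectation, and $N$ episodes reveal at most $2qN=d/2$ in expectation.

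By Markov's inequality, some sign remains hidden with probability at least $1/2$. On that event, $\bar\pi$ stops with conditional probability at least $1/2$. Averaging (8) over $b$ gives the bound $\beta^2/(32\mu d)=G^2d/(2048\mu N^2)$. ∎

If the cost of this task is taken to be its imitation loss, then $J(\pi)=F(\pi,\pi)$ and $J(\pi^*)=0$. The lemma therefore also limits the performance guarantee of Section 2.2.

### B.2 A Two-Step Task

Let $H=2$ and $\Pi=[-G/(2\mu),G/(2\mu)]$. Policy $\pi$ always plays $\pi$, and the loss is $\frac\mu2(a-a^*)^2$. With probability $q$, the initial state is active and names an input $x$. The dynamics returns $y$, and the expert plays $(G/\mu)\varphi(y)$ at the second state, where $\varphi$ is a known function with $|\varphi|\le1$. There are no other calls, and the expert plays $0$ elsewhere.

Here $g=\mu\pi-\frac G2\varphi(y)\mathbf 1_{\rm active}$, so Assumption 2.1 holds. Actions have no effect on the data, and
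$$F(\pi,\pi)-\epsilon_\Pi=\frac\mu2(\pi-\pi^\circ)^2,\qquad\pi^\circ=\frac{qG}{2\mu}\,\mathbb E[\varphi(y)\mid\text{active}].\tag{9}$$

**Lemma B.2.** Let $q\in[1/N,1]$, and use one input with two possible outputs. There are dynamics $m_+,m_-$ such that every learner has $\mathrm{Exc}\ge qG^2/(96\mu N)$ for one of them.

*Proof.* Let $\varphi$ take the values $\pm1$ on the two outputs, with mean $\pm\theta$ under $m_\pm$, where $\theta=1/(2\sqrt{qN})\le1/2$. The KL divergence between the two data distributions is
$$Nq\theta\ln\frac{1+\theta}{1-\theta}\le3Nq\theta^2=\frac34 .$$
By Pinsker's inequality, their total variation distance is less than $2/3$. The two minimizers in (9) are $\pm\delta$, with $\delta^2=qG^2/(16\mu^2N)$. Since $(\pi-\delta)^2+(\pi+\delta)^2\ge2\delta^2$, the average excess is at least $\mu\delta^2/6$. ∎

### B.3 Lower Bounds of Theorem 4.1 and Proposition 4.1

Let $d=\min\{L,N\}$. Lemma B.1 gives the lower bound $G^2d/(2048\mu N^2)$.

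If $\alpha\ge1/N$, apply Lemma B.2 with $q=\alpha$ at the root of a shattered tree. Inactive episodes agree with every model, so both $m_\pm$ are $\alpha$-close to $\mathcal M$. This gives the lower bound $\alpha G^2/(96\mu N)$. If instead $\alpha<1/N$, then $\alpha N\le d$. In both cases
$$\mathrm{Exc}_N^*(\mathcal M,\alpha)\ge\frac{G^2(d+\alpha N)}{4096\,\mu N^2}\ge2^{-12}r_N .$$

For the first row of Proposition 4.1, apply Lemma B.1 to the class of all binary functions on $d$ inputs. For the second, apply Lemma B.2 with $\mathcal M=\{m_+,m_-\}$. There $U_H=-\frac G2(\varphi-\mathbb E\varphi)\mathbf 1_{\rm active}$, so $\sigma_m^2\le qG^2/4$. For the third, use the same two real dynamics and let $\mathcal M$ contain one deterministic model. The real and model laws agree on inactive episodes, so $h_m^2\le2q$. ∎

### B.4 Lower Bound of Corollary 4.1

Let $n=L/d$, $\mathcal M=\{\pm1\}^{[d]\times[n]}$, $\Pi_0=\{\pm1\}^d$ and $H=2$. With probability $q=L/(8N)$, the initial state is a uniform pair $(i,j)$ and the next state is $(i,m^*(i,j))$. There the expert plays $m^*(i,j)$, while a member of $\Pi_0$ plays its $i$th coordinate. Other episodes make no calls, and all policies agree with the expert in all other states.

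Put $S_i=\sum_jm^*(i,j)$. A mixture with mean actions $p_i\in[-1,1]$ has excess
$$\frac q{4L}\sum_i\big(|S_i|-p_iS_i\big).$$

Draw $m^*$ uniformly. The sharp Khintchine inequality [21] gives $\mathbb E|S_i|\ge\sqrt{n/2}$. Let $S_i'$ be the sum of the distinct observed entries of row $i$. The observed positions are independent of $m^*$, and their expected number is at most $Nq/d=n/8$. Hence
$$\mathbb E[p_iS_i]=\mathbb E[p_iS_i']\le\mathbb E|S_i'|\le\sqrt{n/8}.$$
The average excess is at least $\frac q{4L}\,d\sqrt{n/8}\ge\sqrt{dL}/(91N)$. ∎

### B.5 Lower Bound of Theorem 4.3

Fix $d\in\{1,\dots,N\}$. Rescale a fixed smooth bump into $d$ disjoint cubes of side comparable to $d^{-1/k}$. For a height $\delta=c'd^{-s/k}$ with $c'>0$ small enough, all signed sums of these bumps, placed in the first output coordinate, belong to $\mathcal M$. Draw their signs $b_1,\dots,b_d$ uniformly.

Use the task of Section B.2 with $q=d/(2N)$, an input uniform among the bump centers, and $\varphi$ equal to the first output coordinate clipped to $[-1,1]$. This task is $(G/2)$-stable on all of $\mathcal M$. By (9),
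$$\pi^\circ=\frac{G\delta}{4\mu N}\sum_jb_j .$$
Each center is unvisited with probability at least $1-Nq/d=1/2$, and the signs of unvisited centers remain independent and uniform. The mean squared error of $\bar\pi$ is at least the expected conditional variance of $\pi^\circ$. The average excess is therefore at least
$$\frac\mu2\Big(\frac{G\delta}{4\mu N}\Big)^2\frac d2=\frac{c'^2G^2d^{\,1-2s/k}}{64\,\mu N^2}.$$
Take $d=N$ if $s<k/2$, and $d=1$ otherwise. ∎
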